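# When Do Typical Networks Trained on Synthetic Data Provably Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

If the real and the synthetic distribution are mutually singular, an expressive network can be perfect on synthetic data and wrong on all real data. Odunlami, Riedlinger and Gottschalk exhibited such adversarial networks, observed that ordinary training does not produce them, and asked why. We answer this question for normalized sub-Gaussian inputs in dimension $d$ and networks with a dense Gaussian first layer. The width is arbitrary, and the rest of the network may be any Lipschitz map. We show that typical transfer is governed by low-dimensional projections of the two distributions. If the real distribution is dominated by the synthetic one in all projections of dimension $\mathrm{poly}(\alpha)$, then adversarial networks have probability at most $3e^{-\alpha d}$ at initialization. This holds for $\alpha$ up to a power of $d$, even if the supports are disjoint. Langevin training at inverse temperature up to $\alpha d/2$ therefore avoids them at any given time, and so does gradient flow of limited duration followed by a small perturbation. Conversely, one uncovered projection of dimension $J$ yields an architecture in which they have probability $e^{-O(Jd\log J)}$, so the criterion is sharp up to the polynomial. When the projections agree, a Bayesian network learns as much about the real domain from synthetic samples as from equally many real ones. The proofs rest on a new decomposition: a Gibbs measure whose potential has a small third derivative is close to a mixture of Gaussians.

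## 1 Introduction

A classifier trained on generated data is used on data from a different distribution. Odunlami et al. (2026) studied this situation for a real covariate distribution $P_X$, a synthetic one $Q_X$ and a shared conditional label distribution. Learning rates carry over when $P_X$ has a controlled density with respect to $Q_X$. On the singular part of $P_X$, however, a rich model class contains *adversarial* classifiers, which are nearly optimal on synthetic data and nearly worst possible on real data.

Their experiments suggest that current image generators fall into the singular regime. Yet the real error of ordinarily trained networks followed their synthetic error across 90 architectures. They left open why the typical case is so much better than the worst case.

No bound that is uniform over the model class can explain this, because the class does contain the adversarial networks. We therefore ask how much of the parameter space these networks occupy, as measured by the law $\pi$ of the random initialization. If their $\pi$-probability is $e^{-K}$, a training procedure must move on the order of $K$ nats away from $\pi$ to find one.

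We determine $K/d$ up to a polynomial, in the worst case over architectures. It is the smallest dimension of a linear projection in which the real distribution is visibly uncovered by the synthetic one. Our results are as follows.

1. We prove the change-of-measure inequality of the absolutely continuous case for all networks outside a set of probability $3e^{-\alpha d}$. The density ratio needs to be controlled only in projections of dimension $\mathrm{poly}(\alpha)$, whatever the width and the input dimension (Theorem 1). Two broad families of training procedures avoid the exceptional set (Corollary 3).
2. We prove a converse that matches up to a polynomial (Theorem 4).
3. If the projections agree, then synthetic and real training data give a Bayesian network the same averaged learning curve on the real domain, for sample sizes up to $d^{1+\Omega(1)}$ (Theorem 5).
4. As the main tool, we show that Gibbs measures with a small third derivative are close to Gaussian mixtures. No convexity is assumed and the bound does not involve the ambient dimension (Proposition 8).

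Section 2 reviews earlier work and Section 3 states the results. Section 4 gives examples, including a fully singular generator that is nevertheless safe. Section 5 discusses limitations, and the proofs are in the appendix.

## 2 Related Work

Classical domain adaptation bounds (Ben-David et al., 2010) take a supremum over the model class, so they are vacuous once it contains an adversarial classifier. PAC-Bayesian versions (Germain et al., 2013) replace the supremum by a disagreement term that depends on the trained posterior and must itself be bounded. Transfer without a bounded density ratio is known for special learners, including nearest neighbors (Kpotufe & Martinet, 2021) and low-degree polynomials (Kalavasis et al., 2024). Abbe et al. (2023) describe how several network models extrapolate to unseen parts of the Boolean cube. Linear relations between source and target error were documented by Miller et al. (2021) and derived for random features by Tripuraneni et al. (2021).

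Volume in parameter space has been used to explain generalization within one distribution (Buzaglo et al., 2024). Harel et al. (2025) showed that Langevin dynamics stays within bounded divergence of its initialization at all times, and we use their argument in Corollary 3. In these works bad networks are rare because the training and test samples have the same law. That reason is not available here.

The closest results concern universality in high dimension. Hu & Lu (2023) treat random features. Montanari & Saeed (2022) show that matching one-dimensional projections give matching training errors, for models that use a *fixed* number of projections of their input and for $O(d)$ samples. Camilli et al. (2025) reduce deep Bayesian networks to generalized linear models, for Gaussian inputs, odd smooth activations and a teacher drawn from the prior. Vaintrob & Hänni (2026) compress mean-field Bayesian networks to a width polynomial in $d$. We allow any width, any Lipschitz map after the first layer, any concept map and two arbitrary sub-Gaussian distributions. The number of relevant projections is then a conclusion, and it does not grow with $d$.

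Our proof belongs to the theory of nonlinear large deviations (Chatterjee & Dembo, 2016). Eldan (2018) and Austin (2019) decompose Gibbs measures into approximate product measures when the set of gradients of the potential has low complexity. That hypothesis fails for us, because the tilt can change the covariance of the weights. Proposition 8 is a second-order counterpart with a different proof. It uses the positivity of the Witten Laplacian on vector fields, a tool that goes back to Helffer & Sjöstrand (1994).

## 3 Theoretical Results

### 3.1 Notation and Assumptions

**Data and distributions.** Let $P_X$ and $Q_X$ be probability distributions on the unit sphere $\mathcal X\subset\mathbb R^d$. Labels $Y\in\{0,1\}$ follow a shared measurable concept map $\eta(x)=p(1|x)$, which gives joint distributions $P$ and $Q$. We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian measure in any dimension.

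**Model.** A network has parameters $\theta=(W,\omega)$ and predicts
$$\eta_\theta(x)=G_\omega(Wx),\qquad W\in\mathbb R^{m\times d},\qquad G_\omega:\mathbb R^m\to[0,1].$$
The *head* $G_\omega(v)$ is jointly measurable in $(\omega,v)$ and comprises all biases, activations and later layers. Under the initialization $\pi$, the matrix $W$ has law $\gamma$, and $\omega$ is independent of $W$ with an arbitrary law.

**Classifiers and risk.** Fix a measurable loss $\ell:[0,1]\times\{0,1\}\to[0,1]$, and let $e(t)=\inf_a\{t\ell(a,1)+(1-t)\ell(a,0)\}$. The real risk and excess risk are
$$R_P(\theta)=\mathbb E_P\,\ell(\eta_\theta(X),Y),\qquad \mathcal E_P(\theta)=R_P(\theta)-\mathbb E_P\,e(\eta(X)),$$
and likewise for $Q$. For the *absolute loss* $|a-y|$, the risk is the error rate of the classifier that predicts $1$ with probability $\eta_\theta(x)$. We write $\mathrm{err}_P$ for the real error rate, $\hat y_\theta=\mathbf 1\{\eta_\theta>1/2\}$, and $y^*$ for the Bayes classifier.

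**Projected divergence.** For an integer $J\ge1$, let $\mathcal T_J$ consist of all functions
$$x\mapsto\varphi\big(\sqrt d\,Ux,\ \eta(x)\big),$$
where $U\in\mathbb R^{J\times d}$ has unit rows and $\varphi:\mathbb R^J\times[0,1]\to[0,1]$ is $J$-Lipschitz. For $B\ge1$ put
$$\Delta_J(B)=\sup_{\psi\in\mathcal T_J}\Big(\int\psi\,\mathrm dP_X-B\int\psi\,\mathrm dQ_X\Big).$$
This is the real mass that $B$ copies of the synthetic distribution visibly fail to cover in some $J$-dimensional projection. It is nondecreasing in $J$. Since $1-\psi\in\mathcal T_J$ whenever $\psi\in\mathcal T_J$, the value $\Delta_J(1)$ is symmetric in $P$ and $Q$.

**Assumptions.** The following conditions have parameters $s,L,\alpha\ge1$, all of which may grow with $d$.

- (SG) For $\mu\in\{P_X,Q_X\}$ and every unit vector $u$, $\int\exp(d\langle u,x\rangle^2/s^2)\,\mathrm d\mu\le2$.
- (L) With $\pi$-probability at least $1-e^{-\alpha d}$, both maps $v\mapsto\ell(G_\omega(v),y)$, $y\in\{0,1\}$, are $L$-Lipschitz.

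Assumption (SG) requires neither a density nor independent coordinates. Assumption (L) concerns only the head, so $x\mapsto\eta_\theta(x)$ can have an arbitrarily large Lipschitz constant.

### 3.2 Worst-Case Setting

Let $\Delta_\infty(B)$ be the supremum above taken over all measurable $\psi:\mathcal X\to[0,1]$. The pointwise excess loss of any predictor is such a function, so
$$\mathcal E_P(\theta)\le B\,\mathcal E_Q(\theta)+\Delta_\infty(B).\tag{1}$$
The last term vanishes exactly when $\mathrm dP_X/\mathrm dQ_X\le B$. As $B\to\infty$, it decreases to the mass of the singular part of $P_X$. For mutually singular distributions it equals $1$, and the adversarial classifiers of Odunlami et al. (2026) show that (1) cannot be improved in general. For typical networks, we can replace $\Delta_\infty$ by $\Delta_J$.

### 3.3 Case 1: The projections of $P$ are covered by those of $Q$

**Theorem 1** (Adversarial networks are rare). *There is a universal constant $c$ with the following property. Assume* (SG) *and* (L), *let $B\ge1$ and $\varepsilon\in(0,1)$, and suppose that*
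$$J:=\big\lceil(2sLB\alpha/\varepsilon)^{c}\big\rceil\le d.$$
*Then the set*
$$\mathcal A=\big\{\theta:\ \mathcal E_P(\theta)>B\,\mathcal E_Q(\theta)+\Delta_J(B)+\varepsilon\big\}$$
*satisfies $\pi(\mathcal A)\le3e^{-\alpha d}$. The same holds with $R_P,R_Q$ in place of $\mathcal E_P,\mathcal E_Q$. (Proof in Appendix A.4)*

The strength of the theorem lies in the freedom to take $\alpha$ large. Gaussian concentration alone gives an exponent of order $\varepsilon^2d/(sLB)^2$. That is less than the cost of learning one neuron, which is of order $d$ nats. Theorem 1 allows exponents up to $d^{1+\Omega(1)}$, which is enough to learn polynomially many features.

The proof tilts the law of $W$ towards networks with a large domain gap. Sub-Gaussian inputs are nearly orthogonal, which makes the third derivative of this tilt small. The tilted law is therefore close to a mixture of Gaussians. Under each of these Gaussians, the average prediction depends essentially on few projections of $x$, so its domain gap is bounded by $\Delta_J(B)$.

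**Remark 2.** For the loss $(a-y)^2$ we have $\mathcal E_P=\int(\eta_\theta-\eta)^2\mathrm dP_X$. The excess error of $\hat y_\theta$ is at most $2\sqrt{\mathcal E_P}$. By Pinsker's inequality, every $\theta\notin\mathcal A$ satisfies
$$\mathrm{err}_P(\hat y_\theta)-\mathrm{err}_P(y^*)\le\sqrt{2B\,\mathbb E_{Q}\mathrm{KL}\big(\mathrm{Bern}_{\eta(X)}\,\|\,\mathrm{Bern}_{\eta_\theta(X)}\big)+4\Delta_J(B)+4\varepsilon}.$$
Up to the last two terms, this is the inequality behind Theorem 3(i) of Odunlami et al. (2026), now without absolute continuity.

**Corollary 3** (Training avoids the exceptional set). *Assume the hypotheses of Theorem 1. Fix any training set, and let $\theta_0\sim\pi$.*

*(i) Let $\hat R$ be an empirical risk with values in $[0,1]$, and let $0\le\beta\le\alpha d/2$. Let $(\theta_t)$ be a Markov process that leaves $\pi_\beta\propto e^{-\beta\hat R}\pi$ invariant, such as Langevin dynamics. Then $\mathbb P(\theta_t\in\mathcal A)\le3e^{-\alpha d/2}$ for every $t$.*

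*(ii) Suppose that $\pi=\gamma$ on all parameters, and that an algorithm returns $\hat\theta$ with $\mathbb E|\hat\theta-\theta_0|^2\le r^2$. Put $\theta=\sqrt{1-\tau^2}\,\hat\theta+\tau\xi$, with $\tau\in(0,1)$ and an independent $\xi\sim\gamma$. Then*
$$\mathbb P(\theta\in\mathcal A)\le\frac{r^2/\tau^2+2}{\alpha d}.$$

*Proof.* (i) We follow Harel et al. (2025). With $Z=\int e^{-\beta\hat R}\mathrm d\pi$ we have $\pi\le Ze^\beta\pi_\beta$. By invariance, $\mathrm{law}(\theta_t)\le Ze^\beta\pi_\beta\le e^\beta\pi$.

(ii) The vector $\sqrt{1-\tau^2}\,\theta_0+\tau\xi$ has law $\pi$. Conditioning on $(\theta_0,\hat\theta)$ and using joint convexity gives $\mathrm{KL}(\mathrm{law}(\theta)\|\pi)\le r^2/(2\tau^2)$. Now apply $\rho(\mathcal A)\log(1/\pi(\mathcal A))\le\mathrm{KL}(\rho\|\pi)+\log2$ and $\alpha d-\log3\ge\alpha d/2$. ∎

Part (i) requires no mixing and places no limit on the sample size or the training time. Part (ii) applies to any optimizer, followed by one shrink-and-perturb step (Ash & Adams, 2020). For gradient flow run for time $t$ on a smooth risk with values in $[0,1]$, energy dissipation gives $r^2\le t$.

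### 3.4 Case 2: Some projection of $P$ is not covered

If a low-dimensional projection reveals uncovered real mass, adversarial networks cost little more than the neurons needed to compute that projection.

**Theorem 4** (Converse). *Assume* (SG) *and use the absolute loss. Suppose that $\eta(x)=G_0(\sqrt d\,U_0x)\in\{0,1\}$ almost surely under $P_X$ and $Q_X$, where $U_0$ has $J$ unit rows and $G_0:\mathbb R^J\to[0,1]$ is $J$-Lipschitz. For every $B\ge1$ and $\varepsilon\in(0,1)$ there is a fixed $3J^2$-Lipschitz head of width $2J$ such that*
$$\pi\big\{\mathcal E_P\ge B\,\mathcal E_Q+\Delta_J(B)-2\varepsilon\big\}\ \ge\ \exp\big(-2Jd\log(45J^3sB/\varepsilon)\big).$$
*(Proof in Appendix A.5)*

For such concepts, Theorems 1 and 4 give a characterization up to polynomials. If networks with a given gap have probability above $3e^{-\alpha d}$ in some architecture satisfying (L), then nearly that gap appears in a projection of dimension $\mathrm{poly}(sLB\alpha/\varepsilon)$. If it appears in a projection of dimension $J$, then some architecture nearly attains it with $\alpha=O(J\log(2JsB/\varepsilon))$.

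### 3.5 Case 3: The projections of $P$ and $Q$ agree

So far we compared two risks of one network. We now compare a network trained on synthetic data with a network trained on real data.

Suppose that all heads take values in $[\kappa,1-\kappa]$, with $0<\kappa<1/2$. Let $p_\theta(1|x)=\eta_\theta(x)$ and $p_\theta(0|x)=1-\eta_\theta(x)$. A training set $V$ defines the posterior and the predictor
$$\pi_V\propto\prod_{(x,y)\in V}p_\theta(y|x)\,\pi,\qquad p_V(y|x)=\int p_\theta(y|x)\,\mathrm d\pi_V.$$
Its real log-loss is $\Lambda_P(V)=-\mathbb E_P\log p_V(Y|X)$.

**Theorem 5** (Synthetic samples are as good as real ones). *There is a universal constant $c'$ with the following property. Assume* (SG), *and assume* (L) *for the absolute loss. Let $\varepsilon\in(0,1)$, $n\log(1/\kappa)\le\alpha d/2$ and $J=\lceil(2sL\alpha/(\kappa\varepsilon))^{c'}\rceil\le d$. Then*
$$\bigg|\frac1n\sum_{i=0}^{n-1}\Big(\mathbb E_{V\sim Q^{\otimes i}}\Lambda_P(V)-\mathbb E_{V\sim P^{\otimes i}}\Lambda_P(V)\Big)\bigg|\le2\log(1/\kappa)\,\Delta_J(1)+\varepsilon.$$
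*(Proof in Appendix A.6)*

The model may be misspecified, and neither distribution needs to resemble a Gaussian.

**Remark 6.** Let $d\to\infty$ with $s$ fixed. If $\Delta_1(1)\to0$, then $\Delta_J(1)\to0$ for every fixed $J$ (proof in Appendix A.7). For bounded $\alpha$ and $L$, it therefore suffices in Theorems 1 and 5 to test the generator against single neurons.

**Remark 7.** Theorem 1 also gives a mechanism for a linear trend across architectures. Let $N_X$ satisfy (SG) and consist of uninformative inputs, meaning $\eta=1/2$ almost surely. Suppose that $P_X$ has $\Delta_J(1)\le\varepsilon$ relative to $\lambda Q_X+(1-\lambda)N_X$. Applying Theorem 1 to this pair in both directions gives, for the absolute loss,
$$\big|R_P(\theta)-\lambda R_Q(\theta)-(1-\lambda)/2\big|\le2\varepsilon$$
outside a set of probability $6e^{-\alpha d}$. The line is the same for every architecture satisfying (L).

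## 4 Examples

### 4.1 Architectures

Consider a multilayer perceptron with $D$ hidden layers of common width $m\ge d$, a $1$-Lipschitz activation and a sigmoid output. After the first layer, let the weights be standard Gaussian and scaled by $m^{-1/2}$. Each of the $D$ unscaled weight matrices in the head has operator norm at most $2\sqrt m+t$ with probability at least $1-e^{-t^2/2}$. For a $1$-Lipschitz loss, (L) thus holds with
$$L=\big(2+\sqrt{2\alpha+2\log D}\big)^D.$$
At fixed depth, $J$ is polynomial in $\alpha$ for every such width.

Alternatively, let $G_0:\mathbb R^m\to[0,1]$ be any measurable map, and inject Gaussian noise after the first layer. The resulting head $G(v)=\mathbb E\,G_0(v+\tau\xi)$ is $1/\tau$-Lipschitz. In this case depth, attention, normalization and discontinuous activations have no effect on $J$.

### 4.2 A fully singular generator that is safe

Let $t\ge2$ divide $d$, and split the coordinates into blocks of length $t$. Put $x=z/\sqrt d$. Under $Q_X$, the vector $z\in\{\pm1\}^d$ is uniform subject to every block having product $+1$. Under $P_X$, every block has product $-1$. Let $\eta(x)=\mathbf 1\{z_1=1\}$ and use the absolute loss. The two supports are at distance $2/\sqrt t$.

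Under either law, the first coordinates of the blocks are independent signs, and so are the remaining coordinates. Hence $\langle u,z\rangle$ is a sum of two Rademacher sums, and (SG) holds with $s=4$.

*Adversarial networks exist.* Consider the $\sqrt2$-Lipschitz head of width $t$ obtained by clipping
$$\tfrac12+v_1+\min\{1,|v_2|,\dots,|v_t|\}\prod_{i=2}^t\operatorname{sign}v_i$$
to $[0,1]$. With rows $w_1=0$ and $w_i=\sqrt d\,e_i$ for $i\ge2$, its synthetic error is $0$ and its real error is $1$.

*Good networks are cheap.* With $w_1=2\sqrt d\,e_1$, both errors vanish whatever the other rows are. Networks with both errors below $\varepsilon$ therefore have probability at least $e^{-C(\varepsilon)d}$, independently of $t$.

*Adversarial networks are expensive.* Draw $z$ from the synthetic law. In each block, flip one coordinate chosen uniformly from all but the first. The result $z'$ has the real law and the same label. The flipped signs are independent and centered, so
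$$\mathbb E|Uz-Uz'|^2\le\frac{4|U|^2}{t-1}=\frac{4J}{t-1},\qquad\text{and hence}\qquad\Delta_J(1)\le\frac{2J^{3/2}}{\sqrt{t-1}}.$$
Fix $L$ and $\varepsilon$, and let $t$ be large. Theorem 1 with $J\le t^{1/4}$ gives
$$\pi\{R_P>R_Q+2\varepsilon\}\le3\exp\big(-t^{\Omega(1)}d\big)$$
for every $L$-Lipschitz head of any width. So there is a wide range of training budgets that suffice to learn the concept and do not suffice to find an adversarial network.

## 5 Discussion

The Lebesgue decomposition of $P_X$ with respect to $Q_X$ decides whether adversarial classifiers exist. In our setting, low-dimensional projections decide whether they are likely enough for training to find them. A perfect real-versus-synthetic discriminator therefore does not by itself make a generator unsafe. What matters is the number of projections such a discriminator needs.

The results have limits. The inputs must be normalized and sub-Gaussian, which models whitened data rather than raw images. The first layer must be dense, so convolutional first layers are not covered. Deterministic optimizers are covered only after a final perturbation. The exponent $c$ from our proof is large, so the theorems identify the scaling and do not give useful numerical certificates. Whether existing image generators satisfy the projection condition is an empirical question that we have not tested. It remains open whether $J$ can be taken nearly linear in $\alpha$, which would match Theorem 4 up to logarithms.

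## References

E. Abbe, S. Bengio, A. Lotfi, and K. Rizk. Generalization on the unseen, logic reasoning and degree curriculum. In *ICML*, 2023.

J. T. Ash and R. P. Adams. On warm-starting neural network training. In *NeurIPS*, 2020.

T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*, 47, 2019.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79, 2010.

G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, and D. Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In *ICML*, 2024.

F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577, 2025.

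S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299, 2016.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28, 2018.

P. Germain, A. Habrard, F. Laviolette, and E. Morvant. A PAC-Bayesian approach for domain adaptation with specialization to linear classifiers. In *ICML*, 2013.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In *NeurIPS*, 2025. arXiv:2505.19087.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74, 1994.

H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Transactions on Information Theory*, 69, 2023.

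A. Kalavasis, I. Zadik, and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 49, 2021.

J. Miller et al. Accuracy on the line: On the strong correlation between out-of-distribution and in-distribution generalization. In *ICML*, 2021.

A. Montanari and B. Saeed. Universality of empirical risk minimization. In *COLT*, 2022. arXiv:2202.08832.

L. Odunlami, T. Riedlinger, and H. Gottschalk. When does training on synthetic data provably work? arXiv:2610.28036, 2026.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

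N. Tripuraneni, B. Adlam, and J. Pennington. Overparameterization improves robustness to covariate shift in high dimensions. In *NeurIPS*, 2021.

D. Vaintrob and K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.

## A Supplementary Proofs

### A.1 Standard facts

We write $\mathcal W_2$ for the quadratic Wasserstein distance and $\mathrm I(\cdot\,;\cdot)$ for mutual information.

**(F1)** (Maurey–Pisier; see Pisier, 1986.) Let $f$ be $b$-Lipschitz and let $W,Z\sim\gamma$ be independent. For all real $\lambda$ and all $\tau\ge0$,
$$\mathbb E\exp\big(\lambda[f(W)-f(W\cos\tau+Z\sin\tau)]\big)\le\exp(\lambda^2\tau^2b^2/2).$$

**(F2)** (Talagrand, 1996; Gross, 1975.) Every probability measure $\rho$ satisfies $\mathcal W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$. If $\rho\propto e^V\gamma$, then $\mathrm{KL}(\rho\|\gamma)\le\frac12\int|\nabla V|^2\mathrm d\rho$.

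**(F3)** For symmetric matrices $H,H'$ and a $b$-Lipschitz $f:\mathbb R\to\mathbb R$, we have $|f(H)-f(H')|\le b|H-H'|$. Indeed, in terms of eigenpairs, the squared left side is $\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle u_i,u_j'\rangle^2$.

**(F4)** The inequality $u-1-\log u\le(u-1)^2/u$ gives, for $c_0>0$,
$$\mathrm{KL}\big(\mathcal N(y,\Sigma)\,\|\,\mathcal N(0,c_0I)\big)\le\frac{|y|^2}{2c_0}+\frac{|\Sigma-c_0I|^2}{2c_0\lambda_{\min}(\Sigma)}.$$

Finally, if $\mu$ satisfies the inequality in (SG), expanding the exponential gives
$$\int\langle u,x\rangle^{2k}\mathrm d\mu\le k!\,(s^2/d)^k,\qquad\int|Mx|^2\mathrm d\mu\le s^2|M|^2/d\tag{2}$$
for all unit vectors $u$, integers $k\ge1$ and matrices $M$ with $d$ columns.

### A.2 Gibbs measures with a small third derivative

**Proposition 8** (Gaussian mixture decomposition). *Let $V:\mathbb R^k\to\mathbb R$ be smooth and bounded, with bounded derivatives of all orders, and let $\rho\propto e^V\gamma$. Suppose that, for some $K>0$, $A\ge1$ and $\delta\in(0,1]$, everywhere*
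$$|\nabla V|^2\le K,\qquad|\nabla^2V|^2\le K,\qquad\|\nabla^2V\|\le A,\qquad|\nabla^3V|^2\le\delta K.$$
*For every $T\ge1$ there is a mixture $\nu$ of Gaussians $\mathcal N(M,C)$, each with*
$$|M|^2\le K,\qquad|C-I|^2\le4T^4K,\qquad C\succeq I/(4A),$$
*such that*
$$\mathcal W_2(\rho,\nu)\le9T^3\sqrt{AK}\,\big(\delta^{1/3}+e^{-T}\big).$$

*Proof.* Let $(W_t)$ be the stationary Langevin diffusion
$$\mathrm dW_t=(\nabla V(W_t)-W_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathsf B_t,\qquad W_0\sim\rho.$$
Its generator $\mathcal L$ satisfies $\mathbb E_\rho[f\,\mathcal Lg]=-\mathbb E_\rho\langle\nabla f,\nabla g\rangle$. Write $H=\nabla^2V$. We show that the fluctuation of $W_T$ given $W_0$ is nearly Gaussian, with a covariance determined by $H(W_0)$.

*Step 1: there are few unstable directions.* For a smooth vector field $X$ that is bounded together with its derivatives, two integrations by parts give
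$$\mathbb E_\rho\big(\langle X,w-\nabla V\rangle-\operatorname{div}X\big)^2=\mathbb E_\rho\operatorname{tr}\big((\nabla X)^2\big)+\mathbb E_\rho\langle X,(I-H)X\rangle.$$
Since $\operatorname{tr}((\nabla X)^2)\le|\nabla X|^2$, it follows that
$$\mathcal I(X):=\mathbb E_\rho|\nabla X|^2+\mathbb E_\rho\langle X,(I-H)X\rangle\ge0.\tag{3}$$
By mollification, (3) holds for bounded Lipschitz fields. By summing over columns, it holds for matrix fields.

Apply (3) to the positive part $N=(H-I)_+$. With (F3) we obtain
$$\mathbb E_\rho\operatorname{tr}N^3\le\mathbb E_\rho|\nabla N|^2\le\delta K.$$
The rank of $N$ is at most $|H|^2\le K$. Hölder's and Jensen's inequalities give
$$\mathbb E_\rho|N|^2\le K^{1/3}(\delta K)^{2/3}=\delta^{2/3}K.\tag{4}$$

*Step 2: the response to the initial condition.* Let $m_t(w)=\mathbb E[W_t\mid W_0=w]$, and let $\Xi_t(w)$ be the matrix whose $i$-th column is the gradient of the $i$-th coordinate of $m_t$. All derivatives of the drift are bounded. Hence $\Xi_t$ is smooth, and it is bounded together with its spatial derivatives for $t\le T$. Differentiating $\partial_tm_t=\mathcal Lm_t$ gives
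$$\partial_t\Xi_t=\mathcal L\Xi_t+(H-I)\Xi_t,\qquad\Xi_0=I.$$
We compare $\Xi_t$ with $F_t=\exp(-t(I-H)_+)$. This field satisfies
$$\partial_tF_t=(H-I)F_t-N,\qquad F_0=I,\qquad|\nabla F_t|\le T\sqrt{\delta K}\quad(t\le T),$$
where the last bound follows from (F3). Put $D_t=\Xi_t-F_t$ and $y(t)=\mathbb E_\rho|D_t|^2$. Integration by parts yields
$$\tfrac12y'=-\mathcal I(D_t)-\mathbb E_\rho\langle\nabla D_t,\nabla F_t\rangle+\mathbb E_\rho\langle D_t,N\rangle.$$
We have $\mathbb E_\rho|\nabla D_t|^2\le\mathcal I(D_t)+Ay$, and $\mathcal I(D_t)\ge0$ by (3). With $b=T\sqrt{AK}\,\delta^{1/3}$, the Cauchy–Schwarz inequality and (4) give
$$\tfrac12y'\le-\mathcal I(D_t)+T\sqrt{\delta K}\Big(\sqrt{\mathcal I(D_t)}+\sqrt{Ay}\Big)+\delta^{1/3}\sqrt{Ky}\le\frac{b^2}4+2b\sqrt y.$$
Thus $\sqrt{y+b^2}$ has derivative at most $9b/4$. Since $y(0)=0$,
$$\sqrt{y(t)}\le4bT\qquad(t\le T).\tag{5}$$

*Step 3: the Hessian barely moves.* By stationarity, reversibility and the spectral theorem,
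$$\mathbb E|H(W_t)-H(W_0)|^2=2\,\mathbb E_\rho\langle H,(1-e^{t\mathcal L})H\rangle\le2t\,\mathbb E_\rho|\nabla H|^2\le2T\delta K.$$
Together with (F3) and (5), this gives, for $t\le T$,
$$\big(\mathbb E|\Xi_{T-t}(W_t)-F_{T-t}(W_0)|^2\big)^{1/2}\le4bT+T\sqrt{2T\delta K}\le6bT.\tag{6}$$

*Step 4: a conditionally Gaussian approximation.* Itô's formula applied to $m_{T-t}(W_t)$ gives
$$W_T=m_T(W_0)+\sqrt2\int_0^T\Xi_{T-t}(W_t)^\top\mathrm d\mathsf B_t.$$
By variation of constants, $m_T(W_0)=e^{-T}W_0+M$, where
$$M=\int_0^Te^{-(T-t)}\,\mathbb E[\nabla V(W_t)\mid W_0]\,\mathrm dt,\qquad|M|^2\le K.$$
Define $Z=M+\sqrt2\int_0^TF_{T-t}(W_0)\,\mathrm d\mathsf B_t$. By (6) and Itô's isometry,
$$\big(\mathbb E|W_T-e^{-T}W_0-Z|^2\big)^{1/2}\le6bT\sqrt{2T}\le9T^3\sqrt{AK}\,\delta^{1/3}.\tag{7}$$
Given $W_0$, the vector $Z$ has law $\mathcal N(M,f(H(W_0)))$, where
$$f(u)=2\int_0^Te^{-2t(1-u)_+}\mathrm dt.$$
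The function $f$ is $2T^2$-Lipschitz, $f(0)=1-e^{-2T}\ge0.86$, and $f\ge1/(4A)$ on $[-A,\infty)$. Hence $C=f(H(W_0))+e^{-2T}I$ satisfies the stated bounds. Let $\nu$ be the mixture of the laws $\mathcal N(M,C)$ over $W_0$. It is the law of $Z+e^{-T}\xi$ for any $\xi\sim\gamma$ independent of $Z$.

*Step 5: forgetting the initial condition.* By (F2), and by (F4) with $c_0=f(0)$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W_0\mid Z)\,\|\,\gamma\big)=\mathrm{KL}(\rho\|\gamma)+\mathrm I(W_0;Z)\le\frac K2+\frac{K+16AT^4K}{2f(0)}\le11AT^4K.$$
Apply Talagrand's inequality conditionally on $Z$. This gives $\xi\sim\gamma$, independent of $Z$, with $\mathbb E|W_0-\xi|^2\le22AT^4K$. Replacing $e^{-T}W_0$ by $e^{-T}\xi$ in (7) costs at most $5T^2\sqrt{AK}\,e^{-T}$. Since $W_T\sim\rho$, the claim follows. ∎

### A.3 Gaussian weights see few projections

**Lemma 9.** *Let $\mu$ satisfy the inequality in* (SG), *and let $a\ge\max\{s,2\}$. Let $g:\mathbb R^m\to[0,1]$ be $C^2$ with $|\nabla g|\le a$ and $|\nabla^2g|\le a$. Let $W\sim\mathcal N(M,C)$ on $\mathbb R^{m\times d}$, where*
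$$|M|^2\le ad,\qquad|C-I|^2\le ad,\qquad C\succeq I/a.$$
*For every integer $r\ge1$ there are a matrix $U$ with at most $2r^3$ unit rows and a $2a^2$-Lipschitz function $\varphi$ with values in $[0,1]$ such that*
$$\int\big|\mathbb E\,g(Wx)-\varphi(\sqrt d\,Ux)\big|\,\mathrm d\mu\le3a^5r^{-1/4}.$$

*Proof.* The vector $Wx$ has law $\mathcal N(Mx,C_x)$, where $C_x=I+\Gamma(xx^\top)\succeq I/a$ and
$$\Gamma(S)_{kl}=\sum_{i,j}(C-I)_{(k,i),(l,j)}S_{ij}.$$
The linear map $\Gamma$ sends symmetric matrices to symmetric matrices and has Hilbert–Schmidt norm at most $\sqrt{ad}$. Put $h(y,\Sigma)=\mathbb E\,g(y+\Sigma^{1/2}\xi)$ with $\xi\sim\gamma$, so that $\mathbb E\,g(Wx)=h(Mx,C_x)$. Gaussian interpolation gives
$$|h(y,\Sigma)-h(y',\Sigma')|\le a|y-y'|+\tfrac a2|\Sigma-\Sigma'|.\tag{8}$$

*Step 1: the covariance depends on few quadratic forms.* Consider the second-moment operator of the random symmetric matrix $xx^\top$, $x\sim\mu$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues and $S_1,S_2,\dots$ orthonormal eigenvectors. By (2),
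$$\sum_j\lambda_j^2=\iint\langle x,x'\rangle^4\,\mathrm d\mu\,\mathrm d\mu\le\frac{2s^4}{d^2},\qquad\text{so}\qquad\lambda_j\le\frac{2a^2}{d\sqrt j}.$$
The functions $q_j(x)=x^\top S_jx$ are orthogonal in $L^2(\mu)$, with squared norms $\lambda_j$. Moreover $C_x-I=\sum_jq_j(x)\Gamma(S_j)$. Therefore
$$\int|C_x-I|^2\mathrm d\mu\le2a^3,\qquad\int\Big|\sum_{j>r}q_j\Gamma(S_j)\Big|^2\mathrm d\mu\le\frac{2a^3}{\sqrt r}.\tag{9}$$

*Step 2: each quadratic form is estimated from few projections.* We use Maurey's sampling argument. The absolute eigenvalues of $S_j$ sum to at most $\sqrt d$. So there are a random unit vector $u$ and a random $\epsilon\in[-1,1]$ with
$$\sqrt d\,q_j(x)=\mathbb E\big[\epsilon\,d\langle u,x\rangle^2\big].$$
By (2), truncating $d\langle u,x\rangle^2$ at $r^2$ changes the right side by at most $\sqrt6\,s^3/r$ in $L^2(\mu)$. Replacing the expectation by an average of $r^2$ independent copies costs at most $\sqrt2\,s^2/r$ more, for some realization. We obtain
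$$f_j(x)=\frac1{r^2}\sum_{i=1}^{r^2}\epsilon_{ji}\min\{d\langle u_{ji},x\rangle^2,\,r^2\},\qquad\|\sqrt d\,q_j-f_j\|_{L^2(\mu)}\le\frac{4a^3}r.$$
As a function of the $r^2$ numbers $\sqrt d\langle u_{ji},x\rangle$, the function $f_j$ is $2$-Lipschitz.

Let $\hat C_x$ be the projection of $I+d^{-1/2}\sum_{j\le r}f_j(x)\Gamma(S_j)$ onto the positive semidefinite cone. This projection is $1$-Lipschitz and fixes $C_x$. With (9),
$$\Big(\int|C_x-\hat C_x|^2\mathrm d\mu\Big)^{1/2}\le\sqrt2\,a^{3/2}r^{-1/4}+4a^{7/2}r^{-1/2}\le4a^4r^{-1/4}.\tag{10}$$

*Step 3: only the leading part of the mean matters.* Write $M=M'+M''$, where $M'$ is a best rank-$r$ approximation. Then $\|M''\|^2\le ad/r$. Fix $t\in[0,1]$, let $X\sim\mu$, and let $\zeta\sim\mathcal N((M'+tM'')X,C_X)$ given $X$. By (F4), (2) and (9),
$$\mathrm I(X;\zeta)+\log2\le\tfrac12(a^3+2a^4)+\log2\le2a^4.$$
As in Russo & Zou (2016), this limits the correlation of $X$ with any direction chosen from $\zeta$. For a unit vector $u(\zeta)$, the Donsker–Varadhan inequality and (SG) give
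$$\frac d{s^2}\,\mathbb E\langle u(\zeta),X\rangle^2\le\mathrm I(X;\zeta)+\log2\le2a^4.$$
Take $u(\zeta)$ parallel to $M''^\top\nabla g(\zeta)$. Then
$$\mathbb E\big|\langle\nabla g(\zeta),M''X\rangle\big|\le a\sqrt{ad/r}\cdot\sqrt{2a^6/d}\le a^5r^{-1/2}.$$
Integrating over $t$ yields
$$\int|h(Mx,C_x)-h(M'x,C_x)|\,\mathrm d\mu\le a^5r^{-1/2}.\tag{11}$$

*Step 4: conclusion.* Let the rows of $U$ be the leading $r$ right singular vectors of $M$ together with all $u_{ji}$. The formulas above define $\varphi$ with $\varphi(\sqrt d\,Ux)=h(M'x,\hat C_x)$. In these coordinates, $M'x$ is $\sqrt a$-Lipschitz and $\hat C_x$ is $2\sqrt a$-Lipschitz. By (8), $\varphi$ is $2a^2$-Lipschitz. The error bound follows from (8), (10) and (11). ∎

### A.4 Proof of Theorem 1

Condition on $\omega$. By (L), it suffices to prove the bound $2e^{-\alpha d}$ over $W\sim\gamma$ for a fixed head $G$ such that both maps $g_y^0=\ell(G(\cdot),y)$ are $L$-Lipschitz. For the statement about $R_P$ and $R_Q$, replace $e$ by $0$ throughout. Put
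$$\sigma=\frac{P_X-BQ_X}{1+B},\qquad\mu=\frac{P_X+BQ_X}{1+B},\qquad\bar\Delta=\frac{\Delta_J(B)}{1+B},\qquad\varepsilon'=\frac\varepsilon{8B}.$$
The total variation measure of $\sigma$ is at most $\mu$, and $\mu$ satisfies the inequality in (SG). Define
$$\Phi^0(W)=\int\big[\eta(x)g_1^0(Wx)+(1-\eta(x))g_0^0(Wx)-e(\eta(x))\big]\mathrm d\sigma=\frac{\mathcal E_P-B\mathcal E_Q}{1+B}.$$
The bracket lies in $[0,1]$. By (2), $\Phi^0$ is $Ls/\sqrt d$-Lipschitz.

*Step 1: smoothing.* Let $\tau=\varepsilon'/(Ls\sqrt{2\alpha})$ and $g_y(v)=\mathbb E\,g_y^0(v\cos\tau+\xi\sin\tau)$. Define $\Phi$ like $\Phi^0$, with $g_y$ in place of $g_y^0$. Because $|x|=1$, we have $\Phi(W)=\mathbb E_Z\Phi^0(W\cos\tau+Z\sin\tau)$ with $Z\sim\gamma$. So $\Phi$ is also $Ls/\sqrt d$-Lipschitz. By (F1), Jensen's inequality and a Chernoff bound,
$$\gamma\{\Phi^0-\Phi>\varepsilon'\}\le\exp\Big(-\frac{\varepsilon'^2d}{2\tau^2L^2s^2}\Big)=e^{-\alpha d}.\tag{12}$$
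With $\mathrm{He}_k$ denoting the Hermite tensor of order $k$,
$$\nabla^kg_y(v)=(\cot\tau)^k\,\mathbb E\big[g_y^0(v\cos\tau+\xi\sin\tau)\,\mathrm{He}_k(\xi)\big].$$
Bessel's inequality gives $|\nabla^kg_y|\le\sqrt{k!}\,\tau^{-k}$. In particular, the first three derivatives are bounded by $a_0=3\tau^{-3}$, whatever the width.

*Step 2: the tilted measure.* Let $\lambda=\alpha d/\varepsilon'$, $V=\lambda\Phi$ and $\rho\propto e^V\gamma$. Up to a permutation of indices,
$$\nabla^k\Phi(W)=\int\big[\eta\nabla^kg_1(Wx)+(1-\eta)\nabla^kg_0(Wx)\big]\otimes x^{\otimes k}\,\mathrm d\sigma.$$
For $k=2,3$, expanding the square gives $|\nabla^k\Phi|^2\le a_0^2\iint|\langle x,x'\rangle|^k\mathrm d\mu\,\mathrm d\mu$. By (2) and the Cauchy–Schwarz inequality,
$$|\nabla^2\Phi|^2\le\frac{a_0^2s^2}d,\qquad|\nabla^3\Phi|^2\le\frac{\sqrt2\,a_0^2s^3}{d^{3/2}}.$$
Testing against a matrix of unit norm and using (2) also gives $|\nabla\Phi|\le a_0s/\sqrt d$ and $\|\nabla^2\Phi\|\le a_0s^2/d$. Hence Proposition 8 applies with
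$$A=2(\alpha a_0/\varepsilon')^2s^3,\qquad K=Ad,\qquad\delta=d^{-1/2},\qquad T=A.$$
Note that $A\ge\max\{100,Ls,1/\varepsilon'\}$. Set $a=4A^5$ and $r=\lceil(3a^5/\varepsilon')^4\rceil$. Each of $A$, $a$ and $r$ is at most a universal power of $2sLB\alpha/\varepsilon$. We can therefore choose the universal constant $c$ so that
$$d\ge J\ge\max\{A^{42},\ 4r^3,\ 2a^2+2\}.$$
The mixture $\nu$ from Proposition 8 then satisfies
$$|\mathbb E_\rho\Phi-\mathbb E_\nu\Phi|\le\frac{Ls}{\sqrt d}\,\mathcal W_2(\rho,\nu)\le9A^5\big(d^{-1/6}+e^{-A}\big)\le\frac1A\le\varepsilon'.\tag{13}$$

*Step 3: reduction to projections.* Fix a component $\mathcal N(M,C)$ of $\nu$. Lemma 9 applies to it with the above $a$ and $r$, for both $g_0$ and $g_1$. It gives functions $\varphi_0,\varphi_1$ of at most $4r^3$ projections in total, each with $L^1(\mu)$-error at most $\varepsilon'$. Let $\psi$ be
$$\eta\varphi_1+(1-\eta)\varphi_0-e(\eta)$$
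clipped to $[0,1]$. The function $e$ is $1$-Lipschitz, so $\psi$ is a $(2a^2+2)$-Lipschitz function of the projections and $\eta$. Thus $\psi\in\mathcal T_J$. Clipping does not increase the approximation error, because the function being approximated lies in $[0,1]$. Consequently
$$\mathbb E_{\mathcal N(M,C)}\Phi\le\int\psi\,\mathrm d\sigma+\varepsilon'\le\bar\Delta+\varepsilon'.$$
Averaging over the components and using (13), we get $\mathbb E_\rho\Phi\le\bar\Delta+2\varepsilon'$.

*Step 4: the tail bound.* By the definition of $\rho$,
$$\log\int e^{\lambda\Phi}\mathrm d\gamma=\lambda\,\mathbb E_\rho\Phi-\mathrm{KL}(\rho\|\gamma)\le\lambda(\bar\Delta+2\varepsilon').$$
Markov's inequality gives $\gamma\{\Phi>\bar\Delta+3\varepsilon'\}\le e^{-\lambda\varepsilon'}=e^{-\alpha d}$. With (12), we obtain $\gamma\{\Phi^0>\bar\Delta+4\varepsilon'\}\le2e^{-\alpha d}$. Since $4\varepsilon'(1+B)\le\varepsilon$, the theorem follows. ∎

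### A.5 Proof of Theorem 4

Choose $\psi=\varphi(\sqrt d\,Ux,\eta)\in\mathcal T_J$ that attains $\Delta_J(B)$ up to $\varepsilon$. The head
$$G(v,v')=\big|G_0(v')-\varphi(v,G_0(v'))\big|,\qquad v,v'\in\mathbb R^J,$$
is $3J^2$-Lipschitz. Let $W^\circ$ be obtained by stacking $\sqrt d\,U$ and $\sqrt d\,U_0$. The corresponding network predicts $|\eta-\psi|$. Since $\eta\in\{0,1\}$, its pointwise excess loss is $\psi$. Hence $\mathcal E_P-B\mathcal E_Q\ge\Delta_J(B)-\varepsilon$ at $W^\circ$.

By (2), the function $\mathcal E_P-B\mathcal E_Q$ is $6J^2sB/\sqrt d$-Lipschitz in $W$. It therefore changes by at most $\varepsilon$ if every entry of $W^\circ$ changes by at most $h=\varepsilon/(9J^3sB)$. For a symmetric set $S$ we have $\gamma(W^\circ+S)\ge e^{-|W^\circ|^2/2}\gamma(S)$. As $|W^\circ|^2=2Jd$, this cube has probability at least
$$e^{-Jd}(h/3)^{2Jd}\ge(h/5)^{2Jd}.$$
This is the stated bound. ∎

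### A.6 Proof of Theorem 5

Define $\Lambda_Q$ like $\Lambda_P$. We first show that every training set $V$ with at most $n$ elements satisfies
$$|\Lambda_P(V)-\Lambda_Q(V)|\le\varrho:=\log(1/\kappa)\,\Delta_J(1)+\varepsilon/2.\tag{14}$$

The posterior obeys $\pi_V\le\kappa^{-n}\pi\le e^{\alpha d/2}\pi$. Draw $k=\lceil36/(\kappa\varepsilon)^2\rceil$ independent networks from $\pi_V$ and average their predictions. At each input the average has standard deviation at most $1/(2\sqrt k)$. So its expected log-loss differs from that of $p_V$ by at most $1/(2\kappa\sqrt k)\le\varepsilon/12$, under both $P$ and $Q$.

This ensemble is itself a network, whose first layer stacks the $k$ matrices. Use the log-loss with predictions clipped to $[\kappa,1-\kappa]$, divided by $\log(1/\kappa)$. If all $k$ heads are $L$-Lipschitz, this loss composed with the ensemble head is $2L/\kappa$-Lipschitz.

Condition on such heads. Apply Theorem 1 to the risks, in both directions, with $B=1$, exponent $k\alpha$ and accuracy $\kappa\varepsilon/6$. For a large enough universal $c'$, the number of projections it requires is at most $J$. It follows that the normalized real and synthetic risks of the ensemble differ by more than $\Delta_J(1)+\kappa\varepsilon/6$ with $\pi_V^{\otimes k}$-probability at most
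$$ke^{-\alpha d/2}+6e^{-k\alpha d/2}\le\kappa\varepsilon/6.$$
The first term accounts for heads that are not $L$-Lipschitz. The last inequality holds because $d\ge J$, again for large enough $c'$. Multiplying by $\log(1/\kappa)\le1/\kappa$ and adding the errors proves (14).

Now let $Z(V)=\int\prod_{(x,y)\in V}p_\theta(y|x)\,\mathrm d\pi$. This is a symmetric function of the training points. Adding a point $(x,y)$ increases $-\log Z$ by $-\log p_V(y|x)$. Hence
$$F_P:=-\mathbb E_{V\sim P^{\otimes n}}\log Z(V)=\sum_{i=0}^{n-1}\mathbb E_{V\sim P^{\otimes i}}\Lambda_P(V),$$
and the same identity holds for $Q$. By (14),
$$\Big|F_Q-\sum_{i=0}^{n-1}\mathbb E_{V\sim Q^{\otimes i}}\Lambda_P(V)\Big|\le n\varrho.$$
Finally, replace the $n$ synthetic points by real ones, one at a time, as in Lindeberg's method. Given the other $n-1$ points $V'$, one replacement changes the expectation of $-\log Z$ by $\Lambda_P(V')-\Lambda_Q(V')$. So $|F_P-F_Q|\le n\varrho$ by (14). Combining the two estimates and dividing by $n$ gives the bound $2\varrho$. ∎

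### A.7 Proof of Remark 6

Suppose that $\Delta_J(1)$ stays bounded away from zero along a subsequence, with witnessing matrices $U_d$. By (2), the laws of $(\sqrt d\,U_dX,\eta(X))$ under $P_X$ and $Q_X$ are tight. Pass to a further subsequence on which both converge weakly.

For $t\in\mathbb R^J$, the variable $\langle t,\sqrt d\,U_dX\rangle$ is a bounded multiple of $\sqrt d\langle u,X\rangle$ for some unit vector $u$. Since $\Delta_1(1)\to0$, the two limits give the same joint law to this linear form and the last coordinate. Their characteristic functions therefore agree, so the limits are equal. Weak convergence is uniform over $J$-Lipschitz functions with values in $[0,1]$, which gives a contradiction. ∎
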